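# A Constant Duality Gap and Localized Rounding for Non-convex Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power control and scheduling in multi-carrier networks is commonly decomposed across channels by pricing the power budgets. The usual justification, that the duality gap vanishes as the number of channels grows, keeps the number of transmitters fixed. It does not cover the large networks that localized methods are designed for. We prove that the duality gap of weighted sum-rate maximization is at most one nat per transmitter, *in total over all channels*. This holds for any number of transmitters and channels, and for arbitrary gains, noise levels and budgets. The proof is a rounding algorithm in which each transmitter repairs its own budget after one exchange of messages with its neighbors. It applies to a general class of separable non-convex problems, including multi-antenna networks. We also show that the gap can exceed 0.58 nat per transmitter, and that an error of half a nat per transmitter is NP-hard to guarantee even when each channel is easy to optimize. With spectral masks on $K$ channels, the worst-case gap per transmitter is of order exactly $\sqrt K$.

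## 1. Introduction

Many large non-convex problems are sums of small problems that interact only through shared budgets. Pricing the budgets separates the small problems, and the cost of doing so is the duality gap. The standard estimate of the gap comes from the Shapley–Folkman lemma [2, 19]. It charges the full non-convexity of one subproblem to each budget, so it is useful only when budgets are much fewer than subproblems. Related estimates are known when the coupling is a convex cost on an aggregate of the decisions [20, 5].

In a network every node has its own budget, and this regime is lost. Distributed methods such as NEXT [7] take another route, through successive convex approximations. Kao and Subramanian [11] made this approach scalable by *localization*: a node stores and exchanges only the variables that its objective depends on. Their guarantee is convergence to stationary solutions, which does not bound the distance to the global optimum. We ask how much is lost, relative to the global optimum, when a large network is decomposed and each node enforces its budget locally.

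**Motivating Example.** A set $B$ of base stations (BSs) shares $K$ channels. BS $b$ serves the users $I_b$, transmits with power $p_{bk}$ on channel $k$, and must keep $\sum_k p_{bk}\le P_b$. Once each BS schedules its best user, channel $k$ contributes

$$
U_k(\mathbf p_k)=\sum_{b\in B}\ \max_{i\in I_b}\ w_i\log\Big(1+\frac{g_{bik}\,p_{bk}}{\sigma^2+\sum_{b'\ne b}g_{b'ik}\,p_{b'k}}\Big) \tag{1}
$$

to the weighted sum-rate. Here $w_i>0$ are weights, $g_{bik}\ge0$ are gains, and logarithms are natural. The fraction is the signal-to-interference-plus-noise ratio (SINR). Maximizing $\sum_kU_k$ is problem (P1) of [11], whose scheduling variables can be taken integral because they enter linearly.

Dual decomposition for such problems was developed in [6, 21]. Yu and Lui [21] observed that the gap vanishes under a time-sharing condition, which is met in the limit of many channels. Luo and Zhang proved that the gap is zero for a continuum of channels [12]. They also showed that the gap per channel is $O(1/\sqrt K)$ when the channel parameters are Lipschitz in frequency [13]. Bi and Tang [4] obtained the order $1/K$ for a spectrum management model by refining the Shapley–Folkman lemma. The constants in these bounds depend on the network. To our knowledge, no earlier bound shows that the loss in spectral efficiency per cell is small when cells outnumber channels.

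We show that the gap is at most $W=\sum_b\max_{i\in I_b}w_i$ for every instance of (1). With unit weights and 100 channels, this is less than 0.015 bit/s/Hz per cell, whatever the size of the network and the signal-to-noise ratio. Our results are as follows.

- Any random allocation that meets the budgets on average can be rounded locally to one that always meets them, at an expected loss of at most $W$ (Theorem 3.1).
- Given a solver for a single priced channel, the $K$-channel problem can be solved to within $(1+\epsilon)W$ in expectation. The number of price updates does not depend on the network (Theorem 3.3).
- The constant 1 cannot be lowered below 0.58. We find the exact constant for interference-free policies, and the exact asymptotic constant $1/2$ when each budget is binding on many channels. Guaranteeing an error of $W/2$ is NP-hard even with a single-channel solver (Section 4).

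The algorithm combines two known tools: independent randomized rounding [16], and the SCALE power update [14] with interference prices [10]. What is new is the analysis of the combination. Independent rounding violates a budget by about $\sqrt K$ channels' worth of power, so scaling down the offenders loses order $\sqrt K$. We also let nodes that underspend scale *up*, although this harms their neighbors. The first-order effects then cancel, and we bound the remainder by an absolute constant.

Section 2 sets up the general problem, and Section 3 states the algorithms and theorems. Section 4 gives the lower bounds. Section 5 treats wireless networks, and Section 6 concludes. The main proofs are in the appendices.

## 2. Preliminaries

Let $B$ be a finite set of nodes, and write $\mathbf p_k=(p_{bk})_{b\in B}\in\mathbb R_+^B$ for $k=1,\dots,K$. We keep the words "channel" and "power" in the general setting. The problem and its Lagrangian dual are

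$$
\mathrm{OPT}=\sup\Big\{\sum_kU_k(\mathbf p_k):\ \sum_kp_{bk}\le P_b\ \ \forall b\in B\Big\}, \tag{2}
$$

$$
\mathrm{D}=\inf_{\boldsymbol\lambda\ge0}\Big\{\boldsymbol\lambda^T\mathbf P+\sum_k\sup_{\mathbf p\ge0}\big[U_k(\mathbf p)-\boldsymbol\lambda^T\mathbf p\big]\Big\}. \tag{3}
$$

**Assumption A**

**(A1)** Each $U_k$ is bounded on bounded sets.

**(A2)** $P_b>0$ for all $b$.

We need neither concavity nor smoothness of $U_k$. We ask instead for a concave lower bound that separates across the nodes.

**Assumption S.** There are constants $\omega_b>0$ such that, for every $k$ and $\mathbf p\ge0$, one can choose numbers $a_{bk}$ and $\pi_{bk}$, depending on $\mathbf p$, with the following properties.

**(S1)** $0\le a_{bk}\le\omega_b$ and $\pi_{bk}\ge0$, and $a_{bk}=0$ if $p_b=0$.

**(S2)** For every $\mathbf q\ge0$ that vanishes wherever $\mathbf p$ does,

$$
U_k(\mathbf q)\ge U_k(\mathbf p)+\sum_b\Big[a_{bk}\log\frac{q_b}{p_b}-\pi_{bk}(q_b-p_b)\Big].
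$$

The logarithmic term is read as 0 when $a_{bk}=0$. We put $W=\sum_b\omega_b$. Proposition 5.1 shows that (1) satisfies Assumption S with $\omega_b=\max_{i\in I_b}w_i$.

**Definition 2.1.** A *policy* is a family of independent, finitely supported random vectors $\mathbf p_1,\dots,\mathbf p_K\in\mathbb R_+^B$. Its *value* is $\mathbb E\sum_kU_k(\mathbf p_k)$. Its *load* at node $b$ is $y_b=\max\{1,\ \mathbb E\sum_kp_{bk}/P_b\}$. The policy is *feasible on average* if $y_b=1$ for all $b$.

Independence costs nothing here, since values and loads depend only on the distribution of each $\mathbf p_k$ separately.

In the problem *with masks*, the constraints $p_{bk}\le M_{bk}$ are added to (2), to the inner suprema of (3), and to Definition 2.1. There are no masks unless we say so.

Throughout, $N_\mu$ is a Poisson variable with mean $\mu$, and

$$
\kappa_{\rm P}=\sup_{\mu>0}\ \mathbb E\big[N_\mu\log(N_\mu/\mu)\big].
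$$

At $\mu=4/3$ the expectation is approximately $0.5802$, so $\kappa_{\rm P}>0.58$.

## 3. Main Result

### 3.1. Localized Rounding and the Duality Gap

After the policy is sampled, each node maximizes its own part of the lower bound (S2) under its own budget. The maximizer has a water-filling form. Define

$$
s_{bk}(\lambda)=\frac{a_{bk}}{\pi_{bk}+\lambda},\qquad S_b(\lambda)=\sum_ks_{bk}(\lambda),
$$

with $s_{bk}\equiv0$ if $a_{bk}=0$. With masks, replace $s_{bk}$ by $\min\{M_{bk},s_{bk}\}$.

**Algorithm 1: Localized Rounding**

1. Draw $\mathbf p_1,\dots,\mathbf p_K$ from the policy.
2. For all $b$ and $k$, evaluate $a_{bk}$ and $\pi_{bk}$ at $\mathbf p_k$.
3. For all $b$, find $\hat\lambda_b=\inf\{\lambda>0:S_b(\lambda)\le P_b\}$.
4. Output $q_{bk}=s_{bk}(\hat\lambda_b)$.

Part (b) of the theorem uses one more quantity. Let $\bar\lambda_b=\inf\{\lambda>0:\mathbb ES_b(\lambda)\le P_b\}$ and

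$$
\mu_b=\sum_k\mathbb E\Big[\big(\bar\lambda_b\,s_{bk}(\bar\lambda_b)/\omega_b\big)^2\Big],
$$

with $\mu_b=0$ if $\bar\lambda_b=0$. Each summand lies in $[0,1]$. Roughly, $\mu_b$ counts the channels on which node $b$ has a good signal and is held back by its budget rather than by the price $\pi_{bk}$.

**Theorem 3.1.** *Suppose Assumptions A and S hold. For every policy, the output of Algorithm 1 is always feasible for (2), and*

$$
\mathbb E\sum_kU_k(\mathbf q_k)\ \ge\ \mathbb E\sum_kU_k(\mathbf p_k)-\sum_b\omega_b\,(\kappa_b+K\log y_b),
$$

*where the numbers $\kappa_b$ satisfy the following.*

*(a) $\kappa_b<1$.*

*(b) For every $\epsilon>0$ there is a $\mu_0$, depending only on $\epsilon$, such that $\kappa_b\le\frac12+\epsilon$ whenever $\mu_b\ge\mu_0$.*

*(c) If, for all $k$, $\pi_{bk}=0$ whenever $a_{bk}>0$, then $\kappa_b\le\kappa_{\rm P}$.*

*(d) With masks, (a)–(c) are replaced by $\kappa_b\le\sqrt K$.*

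*Proof.* See Appendix A. ∎

**Corollary 3.2.** *Under Assumptions A and S, $0\le\mathrm D-\mathrm{OPT}\le W$. With masks, $0\le\mathrm D-\mathrm{OPT}\le\sqrt K\,W$.*

*Proof.* For a budget vector $\mathbf P'>0$, let $\Gamma(\mathbf P')$ be the supremum of the values of policies that meet $\mathbf P'$ on average. Taking expectations in (3) gives $\mathrm{OPT}\le\Gamma(\mathbf P)\le\mathrm D$.

The function $\Gamma$ is nondecreasing. It is concave because distributions can be mixed channel by channel, and it is finite by Theorem 3.1 and (A1). It therefore has a supergradient $\boldsymbol\lambda\ge0$ at $\mathbf P$. For any deterministic $\mathbf p_1,\dots,\mathbf p_K$ and any $\delta>0$,

$$
\sum_kU_k(\mathbf p_k)\le\Gamma\Big(\sum_k\mathbf p_k+\delta\mathbf 1\Big)\le\Gamma(\mathbf P)+\boldsymbol\lambda^T\Big(\sum_k\mathbf p_k+\delta\mathbf 1-\mathbf P\Big).
$$

Letting $\delta\downarrow0$ gives $\mathrm D=\Gamma(\mathbf P)$. Now apply Theorem 3.1 with all $y_b=1$. ∎

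*Remark.* The policy in Theorem 3.1 need not be optimal, or even stationary. The theorem also applies to the iterates of a dual method whose subproblems are solved heuristically.

### 3.2. Reduction to a Single Channel

A *$\delta$-solver* takes a channel $k$ and prices $\nu_b\ge0$. It returns a point of $\prod_b[0,P_b]$ that maximizes $U_k(\mathbf p)-\sum_b\nu_bp_b/P_b$ over this box to within $\delta$.

**Algorithm 2: Price Iteration with Localized Rounding**

1. Set $\nu_b[1]=0$ for all $b$.
2. For $n=1,\dots,T$:
   - For all $k$, obtain $\mathbf p_k[n]$ from the $\delta$-solver at the prices $\nu_b[n]$.
   - For all $b$, set $z_b[n]=\sum_kp_{bk}[n]/P_b$.
   - For all $b$, let $\nu_b[n+1]$ be the projection of $\nu_b[n]+\omega_b(z_b[n]-1)/\sqrt T$ onto $[0,K\omega_b]$.
3. Run Algorithm 1 on the policy $\mathbf p_k=\mathbf p_k[n_k]$, where the $n_k$ are independent and uniform on $\{1,\dots,T\}$.

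**Theorem 3.3.** *Under Assumptions A and S, the output of Algorithm 2 is feasible, and its expected value is at least*

$$
\mathrm{OPT}-\big(1+K^2/\sqrt T\big)W-K\delta .
$$

*Proof.* See Appendix A.6. ∎

Outside the solver, node $b$ needs only its own variables, its coefficients $a_{bk},\pi_{bk}$, and the shared random indices $n_k$.

## 4. Discussions

All instances in this section have the form (1), with one user per BS and with unit weights, budgets and noise. Thus $W=|B|$.

We use two observations. First, say that two BSs *conflict* on a channel if both cross gains between them equal $g$. If their direct gains are at most $G$, the product of their SINRs is at most $(G/g)^2$. Hence

$$
\text{the BSs whose SINR on a channel exceeds } G/g \text{ are conflict-free,} \tag{4}
$$

and every other BS gets rate at most $G/g$ on that channel.

Second, a BS with direct gain $\gamma$ gets total rate at most $\varphi(j)=j\log(1+\gamma/j)$ from any $j$ channels. The function $\varphi$ is concave and increasing, with $\varphi(0)=0$.

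### 4.1. Examples Showing Tightness

**Example 4.1.** Let $B=\{1,\dots,m\}^K$, and let all direct gains be $\gamma$. On channel $k$, BSs $b$ and $b'$ conflict if $b_k\ne b'_k$. Otherwise they do not interfere. Put $\mu=K/m$.

Consider the policy that picks $j_k\in\{1,\dots,m\}$ uniformly for each $k$, and gives power $1/\mu$ to the BSs with $b_k=j_k$. It is feasible on average, so $\mathrm D\ge W\varphi(\mu)$.

In any feasible allocation, (4) yields indices $j_1,\dots,j_K$ such that only BSs with $b_k=j_k$ have SINR above $\gamma/g$ on channel $k$. For a uniformly random $b$, the number $n$ of channels with $b_k=j_k$ is binomial with parameters $K$ and $1/m$. Hence $\mathrm{OPT}\le W(\mathbb E\varphi(n)+K\gamma/g)$. Letting $g\to\infty$ and then $\gamma\to\infty$ gives

$$
\liminf\ \frac{\mathrm D-\mathrm{OPT}}W\ \ge\ \mathbb E\big[n\log(n/\mu)-n+\mu\big]. \tag{5}
$$

The expression in brackets is nonnegative, so Fatou's lemma applies to its limits in distribution.

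- If $K\to\infty$ while $K/m$ converges to a positive limit, then $n$ becomes Poisson. The worst-case gap is therefore at least $\kappa_{\rm P}W>0.58\,W$. The policy is interference-free, so by (6) below it satisfies the hypothesis of Theorem 3.1(c). The constant in (c) is thus exact.
- If $K\to\infty$ with $m$ fixed, the central limit theorem shows that the right side of (5) has lower limit at least $(1-1/m)/2$. Also, $\mu_b\to K/m$ as $\gamma\to\infty$. Since $m$ is arbitrary, no rounding method can improve the constant in Theorem 3.1(b).

**Example 4.2.** Take $m=2$ in Example 4.1 and add the masks $M_{bk}=1/\mu=2/K$. The same policy is allowed, but $\varphi(n)$ is replaced by $n\log(1+\gamma/\max\{n,\mu\})$. The right side of (5) becomes

$$
\mathbb E\big[n\log\max\{n/\mu,1\}\big]\ \ge\ \mathbb E(n-\mu)_+\ =\ \tfrac14\mathbb E|R|\ \ge\ \sqrt K/7 .
$$

Here $R$ is a sum of $K$ independent uniform signs. Hölder's inequality and $\mathbb ER^4\le3K^2$ give $\mathbb E|R|\ge\sqrt{K/3}$. So the order in Theorem 3.1(d) is exact, and the constant gap depends on the freedom to raise powers.

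### 4.2. Comparison to Shapley–Folkman Bounds

The non-convexity of $U_k$ is its largest distance from its concave envelope. The bound of [19] is the sum of the $\min\{K,|B|\}$ largest non-convexities.

Take $m=3$ in Example 4.1. Applying (5) to a single channel shows that each non-convexity is at least about $(W/3)\log3$. That bound therefore exceeds $0.36\,KW$, while the true gap is at most $W$. The Shapley–Folkman argument limits the number of channels that must be rounded. Algorithm 1 rounds all of them and uses the cancellation of their errors.

### 4.3. Hardness with Easy Channels

The single-channel problem is NP-hard in general [12], which is why Theorem 3.3 assumes a solver. Even with a solver, its error cannot be halved.

**Proposition 4.3.** *It is NP-hard to find an allocation of value at least $\mathrm{OPT}-W/2$. This holds on a class of instances that has a polynomial-time $\delta$-solver with $\delta$ exponentially small in $|B|$.*

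*Proof.* We use Feige's theorem [8], in the uniform form recorded in [9]. The input is an integer $K$ and a family $\mathcal F$ of subsets of an $n$-element set $X$, each of size $n/K$. For every $\epsilon>0$, it is NP-hard to distinguish two cases:

- (yes) some $K$ members of $\mathcal F$ partition $X$;
- (no) any $K$ members cover at most $(1-1/e+\epsilon)n$ elements.

Take $\epsilon=0.001$. By duplicating elements, assume $n\ge1000K|\mathcal F|$.

Create a BS for each $x\in X$, with direct gain $\gamma=1000$ on all channels. For each channel $k$ and each $A\in\mathcal F$, create a *selector* BS $(k,A)$. Its direct gain is $G=1001^n$ on channel $k$ and 0 elsewhere. On channel $k$ it conflicts with the other selectors $(k,A')$ and with every $x\notin A$, where $g=2^nK|B|G$. All other cross gains are zero. The instance has polynomial size, and $W\le1.001n$.

The rates with SINR at most $G/g$ add up to at most $2^{-n}$. By (4), the remaining BSs on channel $k$ lie in $X$ or in one of the sets $A\cup\{(k,A)\}$. On each of these $|\mathcal F|+1$ sets the priced problem is separable and concave. This gives the solver.

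In the yes case, $\mathrm{OPT}\ge V:=K\log(1+G)+n\varphi(1)$.

In the no case, consider any feasible allocation. A channel with no remaining selector yields at most $n\log1001\le\log(1+G)$ from its remaining BSs. The value is therefore at most

$$
2^{-n}+K\log(1+G)+\sum_x\varphi(n_x),
$$

where $n_x$ counts how often $x$ is covered by some $K$ members of $\mathcal F$, repetitions allowed. In particular $\sum_xn_x=n$. By concavity, every integer $j\ge0$ satisfies

$$
\varphi(j)\le\varphi(1)+(j-1)\big(\varphi(2)-\varphi(1)\big)-\big(2\varphi(1)-\varphi(2)\big)\mathbb 1\{j=0\}.
$$

We have $2\varphi(1)-\varphi(2)=2\log(1001/501)>1.384$, and at least $(1/e-\epsilon)n$ elements have $n_x=0$. Hence $\mathrm{OPT}\le V-0.507n+2^{-n}$. An allocation within $W/2\le0.5005n$ of the optimum separates the two cases. ∎

Poisson constants arise in a similar way in the hardness of concave coverage problems [3].

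## 5. Application to Resource Allocation

### 5.1. Problem Formulation and Surrogate

We allow multiple antennas. On a given channel, BS $b$ chooses transmit covariances $Q_i\succeq0$ for $i\in I_b$, subject to $\sum_i\operatorname{tr}Q_i=p_b$ and $\sum_i\operatorname{rank}Q_i\le d_b$. Thus $d_b\ge1$ is the number of streams it may send per channel.

Let $b(i)$ be the BS of user $i$, and let $H_{bi}$ be the channel matrix from $b$ to $i$. The signal covariance and the interference-plus-noise covariance of user $i$ are

$$
V_i=H_{b(i)i}Q_iH_{b(i)i}^*,\qquad Z_i=\sigma^2I+\sum_{j\ne i}H_{b(j)i}Q_jH_{b(j)i}^* .
$$

Its rate is $r_i=\log\det(Z_i+V_i)-\log\det Z_i$. Let $U_k(\mathbf p)$ be the maximum of $\sum_iw_ir_i$ over the admissible covariances. With single antennas and $d_b=1$, this is (1).

**Proposition 5.1.** *These functions satisfy Assumption S with $\omega_b=d_b\max_{i\in I_b}w_i$.*

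*Proof.* Take optimal covariances at $\mathbf p$. Multiply those of BS $b$ by $t_b=q_b/p_b$, with $t_b=1$ if $p_b=0$. The result is admissible at $\mathbf q$.

Put $C_i=Z_i^{-1}-(Z_i+V_i)^{-1}\succeq0$. Applying Lemma B.3 to each user and summing with the weights $w_i$ gives (S2), with

$$
a_{bk}=\sum_{i\in I_b}w_i\operatorname{tr}\big(V_i(Z_i+V_i)^{-1}\big),\qquad
\pi_{bk}=\frac1{p_b}\sum_{j\in I_b}\sum_{i\ne j}w_i\operatorname{tr}\big(C_iH_{bi}Q_jH_{bi}^*\big).
$$

We set $\pi_{bk}=0$ if $p_b=0$. If $t_b=0$, then either the right side of (S2) is $-\infty$, or $V_i=C_i=0$ for all $i\in I_b$ and these users contribute nothing. Finally, (S1) follows from $\operatorname{tr}(V_i(Z_i+V_i)^{-1})\le\operatorname{rank}Q_i$. ∎

For (1), let $i(b)$ be the user scheduled by $b$ on channel $k$, and let $\gamma_{bk}$ be its SINR. The coefficients are then

$$
a_{bk}=w_{i(b)}\frac{\gamma_{bk}}{1+\gamma_{bk}},\qquad
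\pi_{bk}=\sum_{b'\ne b}a_{b'k}\,\frac{g_{b\,i(b')\,k}}{Z_{i(b')}}\quad\text{for }p_{bk}>0. \tag{6}
$$

Only neighbors of $b$ in the interference graph appear in $\pi_{bk}$. Algorithm 1 is therefore fully localized in the sense of [11], and one exchange of messages suffices. It keeps the sampled schedule, so its output is integral.

### 5.2. Network Utility Maximization

Let $\mathcal R$ be the convex hull of the rate vectors, summed over channels, of the feasible allocations. These are the long-run rates available when the budgets hold in every time slot. The next result bounds the advantage of long-term budgets in all cells simultaneously.

**Corollary 5.2.** *Let $\bar{\mathbf r}$ be the mean rate vector of a finite mixture of allocations that meets the budgets only on average. Then some $\mathbf r\in\mathcal R$ satisfies*

$$
\sum_{i\in I_b}(\bar r_i-r_i)_+\le d_b\qquad\text{for every }b\in B .
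$$

*Proof.* Let $\mathcal E=\{\mathbf e\ge0:\sum_{i\in I_b}e_i\le d_b\ \forall b\}$. The vectors dominated by a point of the compact convex set $\mathcal R+\mathcal E$ form a closed convex set. Its support function at $\mathbf w>0$ is $\mathrm{OPT}+W$, computed with the weights $\mathbf w$. By Theorem 3.1 this is at least $\mathbf w^T\bar{\mathbf r}$. The inequality extends to $\mathbf w\ge0$ by continuity, and the support function is infinite elsewhere. Hence $\bar{\mathbf r}$ lies in the set. ∎

### 5.3. The Low-Rate Regime

An additive bound says little if a typical cell carries less than one nat in total. A correlation-gap argument, in the spirit of [1, 18], covers that case.

**Proposition 5.3.** *In the model of Section 5.1, suppose a policy is feasible on average and always has $p_{bk}\le P_b$. Then $\mathrm{OPT}$ is at least $1-1/e$ times its value.*

*Proof.* Sample the policy, and allow BSs only to scale their covariances down. Fix $b$. For $x\in[0,p_{bk}]$, let $f_k(x)$ be the weighted rate of its users on channel $k$ at power $x$, with interference frozen at its sampled level. This is a lower bound on the true rate. It is concave and nondecreasing, with $f_k(0)=0$.

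Let $\ell_k(\lambda)\in[0,1]$ be the length of $\{x:f_k'(x)>\lambda\}$ divided by $P_b$. Spending the budget greedily earns $P_b\int_0^\infty\min\{1,\sum_k\ell_k(\lambda)\}\,d\lambda$. By independence and $\sum_k\mathbb E\ell_k\le1$,

$$
\mathbb E\min\Big\{1,\sum_k\ell_k\Big\}\ge1-\prod_k(1-\mathbb E\ell_k)\ge(1-1/e)\sum_k\mathbb E\ell_k .
$$

Integrate, use $P_b\int_0^\infty\ell_k\,d\lambda=f_k(p_{bk})$, and sum over $b$. ∎

## 6. Conclusion

Decomposing a multi-cell network across its channels costs at most one nat per base station and stream, however large the network is. A single localized step recovers a feasible allocation with this guarantee. The bound is tight to within a factor of two, both as a duality gap and as a polynomial-time guarantee.

We did not determine the exact worst-case constant, which lies between $\kappa_{\rm P}$ and 1. We conjecture that it equals $\kappa_{\rm P}$.

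## Appendix A. Proof of the Main Result

By (S2), it is enough to treat one node at a time. We compare the random level $\hat\lambda_b$ chosen by the node with the deterministic level $\bar\lambda_b$. The loss is an integral of the budget mismatch between these two levels. After normalization it splits into a part $J_+$ due to overspending and a part $J_-$ due to underspending.

Proposition A.1 bounds both parts. For $J_+$ the difficulty is that the channels may act on many different scales of $\lambda$. A change of variable adapted to the distribution handles all scales at once. The two theorems are deduced in A.5 and A.6.

### A.1. Notations and Key Proposition

Let $u_1,\dots,u_K$ be independent, finitely supported random variables in $[0,1]$. Put

$$
m=\sum_k\mathbb Eu_k,\qquad \mu=\sum_k\mathbb Eu_k^2,\qquad Y=m-\sum_ku_k,\qquad Q=\sum_ku_k^2,
$$

$$
J_+=\int_0^\infty\mathbb E\Big(\sum_k\frac{u_k}{1+\eta u_k}-m\Big)_+d\eta,\qquad
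J_-=\int_0^1\mathbb E\,(Y-\theta Q)_+\,d\theta .
$$

**Proposition A.1.**

*(a) $J_+<0.446$.*

*(b) $J_-<0.55$.*

*(c) For every $\epsilon>0$ there is a $\mu_0(\epsilon)$ such that $J_++J_-\le\frac12+\epsilon$ whenever $\mu\ge\mu_0(\epsilon)$.*

Both integrals vanish if $\mu=0$, so we assume $\mu>0$.

### A.2. Proof of Proposition A.1 (a)

For $\eta>0$, let $\xi_k=u_k/(1+\eta u_k)$ and $F(\eta)=\mathbb E(\sum_k\xi_k-m)_+$. Define

$$
\Delta(\eta)=m-\sum_k\mathbb E\xi_k=\sum_k\mathbb E\frac{\eta u_k^2}{1+\eta u_k},\qquad v(\eta)=\sum_k\mathbb E\xi_k^2 .
$$

Then $\Delta'=v$ and $0<\eta v\le\Delta$. Put

$$
x=\sqrt{\eta\Delta},\qquad \rho=\sqrt{\eta v/\Delta}\in(0,1].
$$

The map $\eta\mapsto x$ is a smooth increasing bijection of $(0,\infty)$. Differentiating $x^2=\eta\Delta$ gives

$$
\frac{d\eta}{\eta}=\frac{2\,dx}{x(1+\rho^2)}. \tag{7}
$$

We bound $F\,d\eta$ in two ways, each time by an expression in $x$ alone.

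*Small $x$.* The variable $\Xi=\sum_k\xi_k-m$ has mean $-\Delta$ and variance at most $v$. As in [17], $2\mathbb E\Xi_+=\mathbb E|\Xi|-\Delta\le\sqrt{v+\Delta^2}-\Delta$. Substitute $v=\rho^2x^2/\eta^2$ and $\Delta=x^2/\eta$, and use (7):

$$
F\,d\eta\le\frac{\sqrt{\rho^2+x^2}-x}{1+\rho^2}\,dx
=\frac{\rho}{1+\rho^2}\cdot\frac{dx}{\sqrt{1+x^2/\rho^2}+x/\rho}
\le\frac{\sqrt{1+x^2}-x}{2}\,dx. \tag{8}
$$

The last step holds because both factors increase with $\rho$ on $(0,1]$.

*Large $x$.* Let $\zeta_k=\eta\xi_k\in[0,1)$. Then

$$
\eta u_k=\zeta_k+\frac{\zeta_k^2}{1-\zeta_k},\qquad
\sum_k\mathbb E\frac{\zeta_k^2}{1-\zeta_k}=x^2,\qquad
\sum_k\mathbb E\zeta_k^2=\rho^2x^2 .
$$

Comparing power series shows that $e^\zeta-1-\zeta\le\frac{\zeta^2}3+\frac{\zeta^2}{6(1-\zeta)}$ on $[0,1)$. By independence and $t\le e^{t-1}$,

$$
\mathbb Ee^{\eta\Xi}\le\exp\sum_k\mathbb E\big(e^{\zeta_k}-1-\eta u_k\big)\le\exp\Big(-\frac{x^2}2-\frac{(1-\rho^2)x^2}3\Big).
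$$

Since $\Xi_+\le e^{\eta\Xi}/(e\eta)$, equation (7) gives

$$
F\,d\eta\le\frac{e^{-x^2/2}}{ex}\cdot\frac{2}{1+\rho^2}\,e^{-(1-\rho^2)x^2/3}\,dx .
$$

Convexity of $r\mapsto-\log(1-r/2)$ on $[0,1]$ gives $2/(1+\rho^2)\le2^{1-\rho^2}$. For $x\ge3/2$ we have $x^2/3>\log2$, and therefore

$$
F\,d\eta\le\frac{e^{-x^2/2}}{ex}\,dx\qquad(x\ge3/2). \tag{9}
$$

The integral of (8) over $[0,3/2]$ is

$$
\tfrac14\Big(\tfrac34\sqrt{13}+\operatorname{arsinh}\tfrac32-\tfrac94\Big)<0.4123 .
$$

The integral of (9) over $[3/2,\infty)$ is $E_1(9/8)/(2e)<0.033$, where $E_1(9/8)=\int_{9/8}^\infty e^{-t}\,dt/t<0.179$. Adding the two proves (a). ∎

### A.3. Proof of Proposition A.1 (b)

For every $\beta>0$,

$$
\int_0^1(Y-\theta Q)_+\,d\theta=\max_{0\le\theta\le1}\Big(\theta Y-\frac{\theta^2Q}2\Big)\le\frac{Y_+^2}{2\beta}+\frac{(\beta-Q)_+}2. \tag{10}
$$

Apply Lemma B.2 to the first term and Lemma B.1 to the second. This gives

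$$
J_-\le L(\mu,\beta):=\frac\mu{4\beta}+\frac12\,\mathbb E(\beta-N_\mu)_+ .
$$

The function $L$ is convex in $\mu$, because the second derivative of $\mathbb E\phi(N_\mu)$ is the expected second difference of $\phi$. On an interval of values of $\mu$, it therefore suffices to check the endpoints. For integer $\beta$ we have $\mathbb E(\beta-N_\mu)_+=e^{-\mu}\sum_{j<\beta}(\beta-j)\mu^j/j!$, which gives the following upper bounds.

| Interval of $\mu$ | $\beta$ | $L$ at left endpoint | $L$ at right endpoint |
|---|---|---|---|
| $[0,\,1.85]$ | 1 | 0.500 | 0.542 |
| $[1.85,\,3.8]$ | 2 | 0.535 | 0.541 |
| $[3.8,\,6]$ | 3 | 0.517 | 0.542 |
| $[6,\,8]$ | 4 | 0.492 | 0.530 |
| $[8,\,10]$ | 5 | 0.480 | 0.522 |

For larger $\mu$, the inequality $t_+\le e^{st}/(es)$, valid for all $s>0$, gives

$$
\mathbb E(\beta-N_\mu)_+\le\frac1{es}\exp\big(s\beta-\mu(1-e^{-s})\big). \tag{11}
$$

When $\mu\ge10$, take $\beta=\mu/2$ and $s=1$. Then $L\le\frac12+\frac12e^{-2.32}<0.55$. ∎

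### A.4. Proof of Proposition A.1 (c)

Fix $\delta\in(0,1)$. For $\eta\ge\delta$ we have $x^2\ge\delta^2\mu/2$. By (9), the part of $J_+$ with $\eta\ge\delta$ tends to 0 as $\mu\to\infty$, uniformly over the distributions of the $u_k$.

For $\eta\le\delta$ we have $\sum_k\xi_k-m\le-Y-\eta Q/(1+\delta)$. The rest of $J_+$ is therefore at most $(1+\delta)\int_0^1\mathbb E(-Y-\theta Q)_+\,d\theta$.

Apply (10) to both $Y$ and $-Y$, with $\beta=(1-\delta)\mu$. Using $\mathbb EY^2\le\mu$ and Lemma B.1,

$$
J_++J_-\le(1+\delta)\Big[\frac1{2(1-\delta)}+\mathbb E(\beta-N_\mu)_+\Big]+o(1).
$$

By (11) with $s=\delta$, the expectation is at most $e^{-\delta^2\mu/2}/(e\delta)$. Choose $\delta$ small and then $\mu$ large. ∎

### A.5. Proof of Theorem 3.1

Fix a node $b$ and drop its index.

*Feasibility.* The function $S$ is continuous and nonincreasing on $(0,\infty)$, and $S(\lambda)\le K\omega/\lambda$. If $\hat\lambda>0$, then $S(\hat\lambda)=P$. If $\hat\lambda=0$, we read $s_k(0)$ as the limit from the right, which is finite, and then $S(0)\le P$. So the output is feasible. By (S1), it vanishes wherever the sampled powers do.

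*Reduction to one node.* Let $\psi_k(q)=a_k\log(q/p_k)-\pi_k(q-p_k)$. By (S2), it suffices to show for each node that

$$
\mathbb E\sum_k\psi_k(q_k)\ge-\omega(\kappa+K\log y). \tag{12}
$$

For $\lambda>0$ define

$$
h(\lambda)=\lambda P+\sum_k\max_q\big[\psi_k(q)-\lambda q\big],
$$

where $q$ ranges over $[0,\infty)$, or over $[0,M_k]$ if there are masks. The unique maximizer is $s_k(\lambda)$. Hence

$$
h'(\lambda)=P-S(\lambda),\qquad h(\lambda)=\sum_k\psi_k(s_k(\lambda))+\lambda\big(P-S(\lambda)\big).
$$

In particular $h(\hat\lambda)=\sum_k\psi_k(q_k)$, as a limit from the right if $\hat\lambda=0$.

Next, try $q=p_k/y$ in the definition of $h$. We have $\psi_k(p_k/y)\ge-\omega\log y$ and $\mathbb E\sum_kp_k/y\le P$. So every deterministic $\lambda_0>0$ satisfies $\mathbb Eh(\lambda_0)\ge-K\omega\log y$.

Since $S$ is monotone,

$$
\mathbb E\big[h(\lambda_0)-h(\hat\lambda)\big]=\mathcal L(\lambda_0):=\int_0^{\lambda_0}\mathbb E\big(P-S(\lambda)\big)_+d\lambda+\int_{\lambda_0}^\infty\mathbb E\big(S(\lambda)-P\big)_+d\lambda. \tag{13}
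$$

Thus (12) holds with $\kappa=\inf_{\lambda_0>0}\mathcal L(\lambda_0)/\omega$. It remains to bound this number.

*Parts (a) and (b).* For $\lambda_0>0$, put $u_k=\lambda_0s_k(\lambda_0)/\omega$. These variables lie in $[0,1]$. They are independent, because $u_k$ depends only on $\mathbf p_k$. If $a_k>0$ and $\eta>-1$, then

$$
\frac{\lambda_0}{\omega}\,s_k\big((1+\eta)\lambda_0\big)=\frac{u_k}{1+\eta u_k\,\omega/a_k}.
$$

Since $\omega/a_k\ge1$, this is at most $u_k/(1+\eta u_k)$ for $\eta>0$. For $\eta=-\theta\in(-1,0)$ it is at least $u_k+\theta u_k^2$. Both bounds are trivial if $a_k=0$.

Suppose $\bar\lambda>0$, and take $\lambda_0=\bar\lambda$. Then $\mathbb ES(\lambda_0)=P$, so $m=\lambda_0P/\omega$ and $\mu=\mu_b$. Substituting $\lambda=(1+\eta)\lambda_0$ in (13) gives $\mathcal L(\lambda_0)\le\omega(J_-+J_+)$. Proposition A.1 now yields (a) and (b).

Suppose $\bar\lambda=0$. Then $m\le\lambda_0P/\omega$ for every $\lambda_0>0$. The second integral in (13) is still at most $\omega J_+$, and the first is at most $\lambda_0P$. Letting $\lambda_0\downarrow0$ gives $\kappa\le0.446$.

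*Part (c).* Here $S(\lambda)=A/\lambda$ with $A=\sum_ka_k$. If $\mathbb EA=0$, then $\kappa=0$. Otherwise take $\lambda_0=\mathbb EA/P$, so that

$$
\mathcal L(\lambda_0)=\mathbb E\int_{A/P}^{\lambda_0}\Big(P-\frac A\lambda\Big)d\lambda=\mathbb E\Big[A\log\frac A{\mathbb EA}\Big].
$$

Lemma B.1, applied to the variables $a_k/\omega$, bounds this by $\omega\kappa_{\rm P}$.

*Part (d).* From $0\le s_k(\lambda)\le\omega/\lambda$ and independence, $\operatorname{Var}S(\lambda)\le(\omega/\lambda)\,\mathbb ES(\lambda)$. If $\mathbb ES(\lambda)\le P$, then

$$
\mathbb E(S-P)_+\le\tfrac12\,\mathbb E|S-\mathbb ES|\le\tfrac12\sqrt{\omega P/\lambda}.
$$

If $\mathbb ES(\lambda)\ge P$, the variable $S'=PS/\mathbb ES\le S$ has mean $P$ and variance at most $\omega P/\lambda$. So $\mathbb E(P-S)_+\le\mathbb E(P-S')_+$ obeys the same bound.

Finally, $S(\lambda)\le P$ for $\lambda\ge K\omega/P$, and hence $\bar\lambda\le K\omega/P$. Take $\lambda_0=\bar\lambda$, or let $\lambda_0\downarrow0$ if $\bar\lambda=0$. Then

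$$
\omega\kappa\le\int_0^{K\omega/P}\tfrac12\sqrt{\omega P/\lambda}\ d\lambda=\omega\sqrt K .\qquad∎
$$

### A.6. Proof of Theorem 3.3

Every feasible allocation lies in the box searched by the solver. Comparing with such allocations gives, for each $n$,

$$
\sum_kU_k(\mathbf p_k[n])\ge\mathrm{OPT}-K\delta+\sum_b\nu_b[n]\,(z_b[n]-1). \tag{14}
$$

We bound the last term by the regret argument of [22]. Let $\alpha=\omega_b/\sqrt T$ and $\nu^*\in[0,K\omega_b]$. Projection is nonexpansive and $|z_b[n]-1|\le K$, so

$$
(\nu_b[n+1]-\nu^*)^2\le(\nu_b[n]-\nu^*)^2+2\alpha(\nu_b[n]-\nu^*)(z_b[n]-1)+\alpha^2K^2 .
$$

Sum over $n$. Choose $\nu^*=K\omega_b$ if the average of $z_b[n]$ exceeds 1, and $\nu^*=0$ otherwise. With $y_b$ the load of the policy in step 3, we obtain

$$
\frac1T\sum_n\nu_b[n]\,(z_b[n]-1)\ge K\omega_b(y_b-1)-\frac{\omega_bK^2}{\sqrt T}.
$$

By (14) and $y_b-1\ge\log y_b$, the value of that policy is at least

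$$
\mathrm{OPT}-K\delta-\frac{WK^2}{\sqrt T}+\sum_bK\omega_b\log y_b .
$$

Theorem 3.1(a) completes the proof. ∎

## Appendix B. Technical Lemmas

The first lemma is classical, and the second is a special case of the results in [15]. The third is a matrix form of the SCALE bound [14], with the interference linearized. We include short proofs.

**Lemma B.1.** *Let $\zeta_1,\dots,\zeta_K\in[0,1]$ be independent with $\sum_k\mathbb E\zeta_k=\mu$, and let $\phi$ be convex on $[0,\infty)$. Then $\mathbb E\phi(\sum_k\zeta_k)\le\mathbb E\phi(N_\mu)$.*

*Proof.* Consider the affine function that agrees with a given convex function at 0 and 1. The convex function lies below it on $[0,1]$, and on or above it at every nonnegative integer. So replacing one $\zeta_k$ by an independent Poisson variable with the same mean cannot decrease the expectation. Replace the variables one at a time. ∎

**Lemma B.2.** *In the notation of A.1, $\mathbb EY_+^2\le\mu/2$.*

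*Proof.* Let $\phi(t)=t_+^2$. If $u^{(1)},u^{(2)},\dots$ are independent copies of $u_k$, then $j\mapsto\mathbb E\phi(c-u^{(1)}-\dots-u^{(j)})$ is convex in $j$ for every $c$. By Jensen's inequality, replacing $u_k$ by a sum of a Poisson(1) number of copies does not decrease $\mathbb E\phi(Y)$.

Let $\Lambda$ be the sum of the laws of the $u_k$, and let $X_t$ be the centered compound Poisson process with jump measure $\Lambda$. We have shown that $\mathbb E\phi(Y)\le\mathbb E\phi(-X_1)$.

Let $Z$ be an independent standard normal variable, and put $A_t=\sqrt{(1-t)\mu}\,Z-X_t$. For $0<t<1$,

$$
\frac d{dt}\mathbb E\phi(A_t)=\mathbb E\int\Big[\phi(A_t-u)-\phi(A_t)+u\phi'(A_t)-\frac{u^2}2\phi''(A_t)\Big]\Lambda(du).
$$

The integrand is nonpositive by Taylor's formula, because $u\ge0$ and $\phi''=2\cdot\mathbb 1_{(0,\infty)}$ is nondecreasing. By continuity at the endpoints, $\mathbb E\phi(-X_1)\le\mathbb E\phi(\sqrt\mu Z)=\mu/2$. ∎

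**Lemma B.3.** *For $Z\succ0$ and $V\succeq0$, write $r(V,Z)=\log\det(Z+V)-\log\det Z$. For all $t>0$ and $Z'\succ0$,*

$$
r(tV,Z')\ge r(V,Z)+\operatorname{tr}\big(V(Z+V)^{-1}\big)\log t-\operatorname{tr}\big[\big(Z^{-1}-(Z+V)^{-1}\big)(Z'-Z)\big].
$$

*Proof.* Every term is invariant under a simultaneous congruence of $V$, $Z$ and $Z'$. We may therefore assume $Z=I$ and $V=\operatorname{diag}(\gamma_j)$. The right side then depends only on the diagonal entries $z_j$ of $Z'$.

The left side is convex in $Z'$. Indeed, its second derivative in a Hermitian direction $E$ is

$$
\operatorname{tr}\big[(Z'^{-1}E)^2\big]-\operatorname{tr}\big[((Z'+tV)^{-1}E)^2\big],
$$

which is nonnegative because $\operatorname{tr}(AEAE)$ is monotone in $A\succeq0$. The left side is also invariant under conjugation of $Z'$ by diagonal sign matrices. Averaging over these shows that it is at least its value at $\operatorname{diag}(z_j)$.

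It remains to treat the scalar case. By convexity of $s\mapsto\log(1+\gamma e^s)$ and by $\log z\le z-1$,

$$
\log\Big(1+\frac{t\gamma}z\Big)\ge\log(1+\gamma)+\frac\gamma{1+\gamma}\big(\log t-(z-1)\big).
$$

Summing over $j$ proves the lemma. ∎
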